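\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\gm}{g_{\rm max}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Maximizing the Flux of a Multi-Step Pathway:\\
Reduction to One Dimension and a Sharp Inverse-Square Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the enzymes of an irreversible $n$-step pathway should be placed in a bounded
three-dimensional domain to maximize the steady output. The substrate is supplied at the
boundary, and the diffusing intermediates are lost there. The amounts of enzyme are limited,
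but their concentrations are not. For every $n$, and for increasing rate laws with convex
reciprocal, we prove that the supremum of the output is the value of a problem on the
half-line that does not depend on the domain. The proof rests on a rearrangement of Green
potentials defined by obstacle problems. We then solve the problem asymptotically for long
pathways with linear or Michaelis--Menten kinetics. For $n$ identical steps with unit rate
constant, total enzyme amount $M$, and largest boundary concentration $\gm$, the supremum is
asymptotic to $\kappa\gm M/n^2$, where
\[
\kappa=\frac{e^{2+2\gamma}}{4\pi^2}=0.5937\ldots
\]
and $\gamma$ is Euler's constant. If all enzymes share one spatial profile, the constant is
at most $1/e$. The value $\kappa$ is reached by nested layers that carry the pathway inward
during its first half and outward during its second half. We also determine the limiting
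flux, diffusive resistance, and enzyme allocation along every asymptotically optimal sequence.
\end{abstract}

\allowdisplaybreaks

\section{Introduction}
\label{s:Intro}

Cells make most of their products through chains of enzymatic reactions, and an intermediate
that diffuses away before it meets the next enzyme is wasted. Gathering the enzymes in a
cluster reduces this loss, but a dense cluster also depletes its own supply of substrate.
Which arrangement gives the largest output is a basic question in the biophysics of such
systems. Buchner et al.\ \cite{BTG,BTHG} optimized the distribution of one enzyme around a
given source of intermediates and found a transition from a clustered to a partly extended
profile; see also \cite{GTTG}. Castellana et al.\ \cite{Cas} numerically optimized
spherically symmetric co-clusters for short pathways. Hinzpeter et al.\ \cite{HTBG} described
the trade-off between transfer and depletion for discrete catalysts.

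Khan and Li \cite{KL1} gave a mathematical analysis for a single reaction with linear or
Michaelis--Menten rate law $f$. They proved that an enzyme amount $M$ yields a flux whose
supremum is $Mf(\gm)$ and is not attained. In \cite{KL2} they characterized the maximizing
sequences. Both papers leave multi-stage reactions aside. The difficulty is that their
maximizing sequences avoid depletion by spreading the enzyme in a thin layer along the
boundary, from which an intermediate would escape at once. Here we treat pathways with any
number of steps.

An \emph{arrangement} is a tuple $u=(u_1,\dots,u_n)$ of nonnegative enzyme concentrations in
$L^2(\Omega)$, where $\Omega\subset\R^3$ is a bounded $C^2$ domain. It determines the
concentrations of the substrate $\rho_1$ and of the intermediates $\rho_2,\dots,\rho_n$ through
\begin{equation}
\label{BVP}
\left\{
\begin{aligned}
&-\Delta\rho_1+\sigma_1\rho_1+u_1f_1(\rho_1)=0 &&\mbox{in }\Omega,\\
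&-\Delta\rho_k+\sigma_k\rho_k+u_kf_k(\rho_k)=u_{k-1}f_{k-1}(\rho_{k-1})
 &&\mbox{in }\Omega\quad(2\le k\le n),\\
&\rho_1=g,\qquad \rho_2=\dots=\rho_n=0 &&\mbox{on }\partial\Omega.
\end{aligned}
\right.
\end{equation}
The constants $\sigma_k\ge0$ are degradation rates, and $g\ge0$ has maximum $\gm>0$ on
$\partial\Omega$. Each rate law $f_k$ is continuous and strictly increasing, with $f_k(0)=0$
and $1/f_k$ convex. This covers linear, Michaelis--Menten, and Hill kinetics. Unequal
diffusion coefficients are covered by rescaling the $\rho_k$. We maximize the output flux
\[
J[u]=\int_\Omega u_nf_n(\rho_n)\,dx
\]
over the class $\cE(M_1,\dots,M_n)$ of arrangements with $\int_\Omega u_k\,dx\le M_k$ for
each $k$, or over the class $\cE_M$ of arrangements with
$\sum_k\int_\Omega u_k\,dx\le M$. For $n=1$, \eqref{BVP} is the state equation of \cite{KL1}.
The absorbing boundary for the intermediates is as in \cite{BTG}. We obtain three results.

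First, for every $n$ we show that the supremum of $J$ over $\cE(M_1,\dots,M_n)$ equals the
value of a variational problem for $n$ ordered concave functions on the half-line;
cf.\ Theorem~\ref{t:Reduction}. The supremum is thus independent of $\Omega$ and of the
$\sigma_k$, and depends on $g$ only through $\gm$. It is approached by arrangements that are
stratified along the level surfaces of one Green's function. In particular, in a ball with
constant $g$ and no degradation, no system of separate or nested clusters exceeds the
supremum over radial arrangements. The key step is a rearrangement inequality;
cf.\ Theorem~\ref{t:Rearr}. A family of obstacle problems slices each reaction density into
pieces that behave like equilibrium measures, and each piece is placed on the half-line at
the reciprocal of its capacity. This preserves the flux of every step and does not increase
the amount of any enzyme.

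Second, we find the maximal flux of a long pathway with the linear or Michaelis--Menten laws
\begin{equation}
\label{MM}
f_k(s)=\frac{s}{\ell_k^2(1+q_ks)},\qquad \ell_k>0,\quad q_k\ge0.
\end{equation}
Let $L=\ell_1+\dots+\ell_n$. If $\max_k\ell_k/L\to0$ and the numbers $q_k\gm$ stay bounded, then
\begin{equation}
\label{law}
\sup_{u\in\cE_M}J[u]=(\kappa+o(1))\,\frac{\gm M}{L^2},\qquad
\kappa=\frac{e^{2+2\gamma}}{4\pi^2}=0.5937\ldots,
\end{equation}
where $\gamma$ is Euler's constant; cf.\ Theorem~\ref{t:Law}. The lower bound comes from a thin
reaction layer whose position changes with $k$. The upper bound comes from an explicit
calibration of a convex functional of the rearranged variables.

Third, in the same regime we describe all sequences of arrangements that achieve \eqref{law};
cf.\ Theorem~\ref{t:Structure}. The flux of each step, the cumulative enzyme allocation, and
the diffusive resistance between each reaction zone and the boundary have explicit limits.
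The limiting resistance increases strictly along the first half of the pathway and decreases
symmetrically along the second half. We also show that enzymes with a common spatial profile
reach at most the constant $1/e$ in place of $\kappa$; cf.\ Theorem~\ref{t:Coloc}. So, for
long pathways, layering improves on every co-localized arrangement by an asymptotic factor of
at least $e\kappa=1.61\ldots$.

The constant $\kappa$ can be read as the price of having no membrane. Consider a well-mixed
reactor without leakage, with linear kinetics, and with total metabolite concentration at
most $\gm$. By the Cauchy--Schwarz inequality its largest flux is $\gm M/L^2$, and the best
enzyme amounts are proportional to $\ell_k$. Such square-root rules are classical for
well-mixed pathways \cite{Waley,NL}. By \eqref{law}, a long open pathway can recover about
$59\%$ of this flux by positioning alone, and no more. As in the unregularized model of
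\cite{KL1}, we impose no upper bound on the enzyme concentrations. Our upper bounds remain
valid under such a constraint, but need not remain sharp. We do not solve the half-line
problem in closed form for fixed $n\ge2$.

Several of our tools are classical. The obstacle problem and its penalization are treated in
\cite{KS}. The formula defining our rearrangement has the form of Peetre's $K$-functional
\cite{BS}. Composing a function of one variable with a Green's function is Hersch's harmonic
transplantation \cite{Hersch}. We are not aware of an earlier form of the inequality in
Theorem~\ref{t:Rearr}, in which capacity plays the role that volume has in Schwarz
symmetrization.

Section~\ref{s:Prelim} lists the assumptions and defines the half-line problem.
Section~\ref{s:Rearr} develops the rearrangement, and section~\ref{s:Reduction} proves the
reduction. Section~\ref{s:Profiles} constructs the limiting profiles and the calibration.
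They are used in section~\ref{s:Law} to prove \eqref{law}. Section~\ref{s:Structure} treats
nearly optimal and co-localized arrangements.

\section{Assumptions and Preliminary Results}
\label{s:Prelim}

The following hypotheses are in force in all sections.
\begin{compactenum}
\item[(A1)] $\Omega\subset\R^3$ is a bounded domain of class $C^2$.
\item[(A2)] $g\in H^2(\Omega)$ is nonnegative, and $y_0\in\partial\Omega$ is a point with
$g(y_0)=\gm:=\max_{\partial\Omega}g>0$.
\item[(A3)] For $1\le k\le n$, we have $\sigma_k\ge0$, the function
$f_k:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, $f_k(0)=0$, and $1/f_k$
is convex on $(0,\infty)$.
\end{compactenum}
All budgets $M$ and $M_k$ are positive. In integrands we use the conventions $c/0=\infty$ for
$c>0$ and $0/0=0$. We write $s^+=\max\{s,0\}$, and $L^2_+(\Omega)$ for the nonnegative
functions in $L^2(\Omega)$.

Let $G:L^2(\Omega)\to H^2(\Omega)\cap H_0^1(\Omega)\hookrightarrow C^{0,1/2}(\overline\Omega)$
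be the inverse of $-\Delta$ with zero boundary values, and let $G(x,y)$ be its kernel
\cite{GT}. A \emph{potential} is a function $G\mu$ with $\mu\in L^2_+(\Omega)$. It is
positive in $\Omega$ unless $\mu=0$.

\begin{lemma}
\label{l:Dom}
Let $\mu,\tilde\mu\in L^2_+(\Omega)$, and let $c\ge0$ be a constant.
\begin{compactenum}
\item[\rm(1)] If $G\mu\le G\tilde\mu+c$ a.e.\ on $\{\mu>0\}$, then $G\mu\le G\tilde\mu+c$ in $\Omega$.
\item[\rm(2)] If $G\mu\le G\tilde\mu$ in $\Omega$, then
$\int_\Omega\mu\,dx\le\int_\Omega\tilde\mu\,dx$.
\end{compactenum}
\end{lemma}

\begin{proof}
(1) The function $z=(G\mu-G\tilde\mu-c)^+\in H_0^1(\Omega)$ satisfies
$\int_\Omega|\nabla z|^2dx=\int_\Omega(\mu-\tilde\mu)z\,dx\le0$.

(2) A nonnegative function in $H^2(\Omega)\cap H_0^1(\Omega)$ has a nonpositive outer normal
derivative a.e.\ on $\partial\Omega$; cf.\ Lemma~2.2 in \cite{KL1}. Apply this to
$G\tilde\mu-G\mu$ and use the divergence theorem.
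\end{proof}

\begin{proposition}
\label{p:State}
For each arrangement $u$, the system \eqref{BVP} has a unique nonnegative solution in
$H^2(\Omega)^n$. Set
\[
\mu_k=u_kf_k(\rho_k),\qquad J_k=\int_\Omega\mu_k\,dx,\qquad w_k=G\mu_k\qquad(1\le k\le n),
\]
and $w_0=\gm$. Then
\begin{equation}
\label{gap}
0\le\rho_k\le\rho_k+\sigma_kG\rho_k\le w_{k-1}-w_k\qquad\mbox{in }\Omega\quad(1\le k\le n).
\end{equation}
In particular, $J_1\ge\dots\ge J_n=J[u]$.
\end{proposition}

\begin{proof}
Put $\mu_0=0$ and suppose that $\mu_{k-1}\in L^2_+(\Omega)$ is known. Let
$B=\gm+\max G\mu_{k-1}$ and replace $f_k(s)$ by $f_k(\min\{s^+,B\})$. The $k$th equation
becomes the Euler--Lagrange equation of a coercive convex functional. It therefore has a weak
solution $\rho_k$, which lies in $H^2(\Omega)$ by Theorem~8.12 in \cite{GT}. Testing with the
negative part of $\rho_k$ gives $\rho_k\ge0$. Then $-\Delta\rho_k\le\mu_{k-1}$, so
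$\rho_k\le B$, and $\rho_k$ solves the original equation. Uniqueness follows from the
monotonicity of $f_k$ by testing with the difference of two solutions.

Let $h\le\gm$ be the harmonic function with boundary values $g$. Applying $G$ to
\eqref{BVP} gives
\begin{equation}
\label{identity}
\rho_1+\sigma_1G\rho_1=h-w_1,\qquad \rho_k+\sigma_kG\rho_k=w_{k-1}-w_k\quad(k\ge2).
\end{equation}
This implies \eqref{gap}. The last assertion follows from Lemma~\ref{l:Dom}(2).
\end{proof}

We next define the problem on the half-line. Let $\cC$ be the set of functions
\[
\phi(t)=\int_{(0,\infty)}\min\{t,t'\}\,d\nu(t')\qquad(t\ge0),
\]
where $\nu$ is a nonnegative measure on $(0,\infty)$ with $\int(1+t')\,d\nu(t')<\infty$.
Such a function is bounded, continuous, and concave. Moreover, $\nu=-\phi''$, and the total
mass of $\nu$ is $\phi'(0)$.

\begin{definition}
\label{d:Chain}
A chain is a tuple $\phi=(\phi_1,\dots,\phi_n)\in\cC^n$ with
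$\phi_0:=\gm\ge\phi_1\ge\dots\ge\phi_n$. Its flux is $\phi_n'(0)$, and its costs are
\[
m_k[\phi]=\int_{(0,\infty)}\frac{d\nu_k}{f_k(\phi_{k-1}-\phi_k)},\qquad \nu_k=-\phi_k''.
\]
We denote by $\Lambda(M_1,\dots,M_n)$ the supremum of the flux over all chains with
$m_k[\phi]\le M_k$ for every $k$.
\end{definition}

The dilation $\phi_k(t)\mapsto\phi_k(\lambda t)$ multiplies the flux and all costs by
$\lambda>0$. Since the chain $\phi_k(t)=2^{-k}\gm\min\{t,1\}$ has finite costs, it follows
that $\Lambda(M_1,\dots,M_n)>0$.

\section{A Rearrangement of Potentials}
\label{s:Rearr}

In this section we associate with each potential $w$ a function $w^\sharp\in\cC$. We start
from the least potential above $w-a$, where $a\ge0$ is a constant.

\begin{lemma}
\label{l:Obstacle}
Let $w=G\mu$ be a potential. For each $a\ge0$ there is a least potential $w^a=G\mu^a$ with
$w^a\ge w-a$. Set $K_a=\{x\in\Omega:w^a=w-a\}$ and $P_w(a)=\int_\Omega\mu^a\,dx$.
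\begin{compactenum}
\item[\rm(1)] We have $\mu^a=\mu\chi_{K_a}$. If $a<b$, then $0\le w^a-w^b\le b-a$ and
$K_b\subseteq K_a$.
\item[\rm(2)] The function $P_w$ is continuous and convex on $[0,\infty)$, and
$P_w(0)=\int_\Omega\mu\,dx$. It is strictly decreasing on $[0,\max w]$ and vanishes on
$[\max w,\infty)$.
\item[\rm(3)] If $W\ge w$ is a potential, then $P_W\ge P_w$.
\end{compactenum}
\end{lemma}

\begin{proof}
For $a=0$ take $w^0=w$. For $a>0$ and $\ve>0$, let $z_\ve\in H_0^1(\Omega)$ solve the
monotone equation
\[
-\Delta z_\ve=\mu\min\{1,(a-z_\ve)^+/\ve\}.
\]
Testing with $(z_\ve-a)^+$ gives $z_\ve\le a$. The family is bounded in $H^2(\Omega)$. Along a
sequence $\ve\to0$, it converges weakly in $H^2(\Omega)$ and uniformly to some $z\le a$. We have
$-\Delta z=\mu$ a.e.\ on $\{z<a\}$. Since $z\in H^2(\Omega)$, we also have $\Delta z=0$ a.e.\ on
$\{z=a\}$. Hence $w^a:=w-z\ge w-a$ is the potential of $\mu\chi_{K_a}$. As $w^a=w-a$ on
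$K_a$, Lemma~\ref{l:Dom}(1) shows that, for every potential $W$ and every constant $c\ge0$,
\begin{equation}
\label{least}
W+c\ge w-a\quad\Longrightarrow\quad W+c\ge w^a.
\end{equation}
In particular, $w^a$ is the least potential above $w-a$.

(1) By \eqref{least}, $w^b\le w^a\le w^b+b-a$. On $K_b$ the last expression equals $w-a$, so
$K_b\subseteq K_a$.

(2) If $a=\theta a_1+(1-\theta)a_2$ with $0\le\theta\le1$, then
$w^a\le\theta w^{a_1}+(1-\theta)w^{a_2}$ by \eqref{least}. Lemma~\ref{l:Dom}(2) now shows that
$P_w$ is convex. As $a\searrow0$, the densities $\mu^a$ increase to a limit whose potential is
$w$. This limit is $\mu$, so $P_w$ is continuous at $0$. Finally, $w^a=0$ if and only if
$a\ge\max w$. Together with convexity, this gives the remaining assertions.

(3) We have $W^a\ge w^a$ by \eqref{least}, and Lemma~\ref{l:Dom}(2) applies.
\end{proof}

We define the \emph{rearrangement} of a potential $w$ by
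\begin{equation}
\label{sharp}
w^\sharp(t)=\min_{a\ge0}\,\{a+tP_w(a)\}\qquad(t\ge0).
\end{equation}
For a constant $W$ we put $W^\sharp=W$. Let $\nu_w$ be the measure on $(0,\infty)$ given by
\begin{equation}
\label{nu}
\int\varphi\,d\nu_w=\int_0^{\max w}\varphi\Bigl(\frac1{|P_w'(a)|}\Bigr)|P_w'(a)|\,da
\qquad\mbox{for Borel }\varphi\ge0.
\end{equation}
Its mass is $P_w(0)$, and its first moment is $\max w$. Since
$a+tP_w(a)=\int_0^a1\,db+\int_a^\infty t|P_w'|\,db$ and $|P_w'|$ is nonincreasing,
\[
w^\sharp(t)=\int_0^\infty\min\{1,t|P_w'(b)|\}\,db=\int\min\{t,t'\}\,d\nu_w(t').
\]
Thus $w^\sharp\in\cC$ and $-(w^\sharp)''=\nu_w$. If $w=G\mu$, then
$(w^\sharp)'(0)=\int_\Omega\mu\,dx$.

\begin{theorem}
\label{t:Rearr}
Let $w=G\mu$ be a potential, and let $W\ge w$ be a potential or a constant. Let $f$ be a rate
law as in {\rm(A3)}. Then $W^\sharp\ge w^\sharp$ and
\begin{equation}
\label{rearr}
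\int_{(0,\infty)}\frac{d\nu_w}{f(W^\sharp-w^\sharp)}\le\int_\Omega\frac{\mu}{f(W-w)}\,dx.
\end{equation}
Moreover,
\begin{equation}
\label{energy}
\int_\Omega w\mu\,dx=2\int_0^\infty P_w(a)\,da.
\end{equation}
\end{theorem}

\begin{proof}
The inequality $W^\sharp\ge w^\sharp$ follows from Lemma~\ref{l:Obstacle}(3) if $W$ is a
potential, and from $w^\sharp\le\max w$ if $W$ is a constant. We may assume $\mu\ne0$. Write
$P=P_w$ and $A=\max w$. The rest of the proof has three steps.

{\it Step 1: Averages over a slice.} For $0\le a<b\le A$ define
\[
\zeta=\frac{\mu^a-\mu^b}{b-a},\qquad t=\frac{b-a}{P(a)-P(b)}.
\]
By Lemma~\ref{l:Obstacle}, $t\zeta$ is a probability density that vanishes outside $K_a$.
Also, $G\zeta=(w^a-w^b)/(b-a)$ takes values in $[0,1]$ and equals $1$ on $K_b$. Since
$w=a+w^a$ on $K_a$, the symmetry of $G$ gives
$t\int_\Omega w\zeta\,dx=a+t\int_\Omega\mu^aG\zeta\,dx$. Hence
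\begin{equation}
\label{average}
a+tP(b)\le t\int_\Omega w\zeta\,dx\le a+tP(a).
\end{equation}
By \eqref{sharp}, the left-hand side is at least $w^\sharp(t)-(b-a)$.

If $W=G\tilde\mu$ is a potential, then $W\le c+G\tilde\mu^c$ for every $c\ge0$. Therefore
\[
t\int_\Omega W\zeta\,dx\le c+t\int_\Omega\tilde\mu^c\,G\zeta\,dx\le c+tP_W(c).
\]
So $t\int_\Omega W\zeta\,dx\le W^\sharp(t)$, and this is also true for constant $W$. We conclude that
\[
t\int_\Omega(W-w)\zeta\,dx\le W^\sharp(t)-w^\sharp(t)+b-a.
\]
As $1/f$ is convex and decreasing, Jensen's inequality yields
\begin{equation}
\label{slice}
\int_\Omega\frac{\mu^a-\mu^b}{f(W-w)}\,dx\ge
\frac{b-a}{t\,f\bigl(W^\sharp(t)-w^\sharp(t)+b-a\bigr)}.
\end{equation}

{\it Step 2: Summation over the slices.} Divide $[0,A]$ into $N$ equal intervals. Let $t_N$ be
the step function whose value on each interval is the corresponding number $t$. Since
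$\mu^0=\mu$ and $\mu^A=0$, summing \eqref{slice} gives
\[
\int_\Omega\frac{\mu}{f(W-w)}\,dx\ge
\int_0^A\frac{da}{t_N\,f\bigl(W^\sharp(t_N)-w^\sharp(t_N)+A/N\bigr)}.
\]
For a.e.\ $a\in(0,A)$ we have $t_N(a)\to1/|P'(a)|\in(0,\infty)$. Fatou's lemma and \eqref{nu}
now give \eqref{rearr}.

{\it Step 3: The energy.} Multiply \eqref{average} by $P(a)-P(b)$ and sum over the same
intervals. The middle terms add up to $\int_\Omega w\mu\,dx$. As $N\to\infty$, both outer sums
tend to $\int_0^Aa|P'|\,da+\int_0^AP\,da=2\int_0^AP\,da$.
\end{proof}

\section{Maximizing Sequences and Reduction to One Dimension}
\label{s:Reduction}

The rearrangement turns an arrangement into a chain with the same flux. To go in the opposite
direction, we compose a chain with a Green's function.

\begin{theorem}
\label{t:Reduction}
Assume {\rm(A1)--(A3)}. For every $n\ge1$,
\[
\sup_{u\in\cE(M_1,\dots,M_n)}J[u]=\Lambda(M_1,\dots,M_n).
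\]
In addition:
\begin{compactenum}
\item[\rm(1)] The supremum is approached by arrangements for each of which
$w_1,\dots,w_n$ are functions of a single Green's function $G(\cdot,y)$.
\item[\rm(2)] If $\Omega$ is a ball, $g$ is constant, and all $\sigma_k=0$, then it is
approached by radially symmetric arrangements.
\item[\rm(3)] If all $\sigma_k>0$, then it is not attained.
\end{compactenum}
\end{theorem}

We first show that chains can be smoothed. Call $\phi\in\cC^n$ \emph{regular} if, for each
$k$, we have $\phi_k''\in C_c^\infty((0,\infty))$ and $\phi_{k-1}>\phi_k$ on $\supp\phi_k''$,
where $\phi_0=\gm$. Its flux and costs are defined as for a chain.

\begin{lemma}
\label{l:Smooth}
Let $\phi$ be a chain with $m_k[\phi]<M_k$ for all $k$, and let $\ve>0$. Then there is a regular
$\hat\phi$ with $m_k[\hat\phi]<M_k$ for all $k$ and $\hat\phi_n'(0)>\phi_n'(0)-\ve$.
\end{lemma}

\begin{proof}
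Fix $k$. Since $m_k[\phi]<\infty$, the measure $\nu_k$ is carried by the open set
$U=\{t>0:\phi_{k-1}(t)>\phi_k(t)\}$. Restrict $\nu_k$ to a large compact subset of $U$. This
lowers $\phi_k$, so it does not increase the $k$th cost. It changes $\phi_k$, in the uniform
norm, and $\phi_k'(0)$ by arbitrarily small amounts. Now mollify the restricted measure,
keeping its support in a fixed compact subset of $U$. For any $\ve_k>0$, we obtain in this way
$\hat\phi_k\in\cC$ with $\hat\phi_k''\in C_c^\infty((0,\infty))$ such that
$\|\hat\phi_k-\phi_k\|_\infty+|\hat\phi_k'(0)-\phi_k'(0)|<\ve_k$ and
\begin{equation}
\label{open}
\phi_{k-1}>\hat\phi_k\ \mbox{ on }\supp\hat\phi_k'',\qquad
\int_{\supp\hat\phi_k''}\frac{-\hat\phi_k''}{f_k(\phi_{k-1}-\hat\phi_k)}\,dt<M_k.
\end{equation}
The support is compact. Hence there is $\ve_{k-1}>0$ such that \eqref{open} persists when
$\phi_{k-1}$ is replaced by any continuous function within uniform distance $\ve_{k-1}$ of it.
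Starting with $\ve_n=\ve$, carry out this construction for $k=n,n-1,\dots,1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Reduction}]
Write $\Lambda=\Lambda(M_1,\dots,M_n)$. The proof has three steps.

{\it Step 1: The upper bound.} Let $u\in\cE(M_1,\dots,M_n)$. By \eqref{gap} and
Theorem~\ref{t:Rearr}, $\phi=(w_1^\sharp,\dots,w_n^\sharp)$ is a chain with flux $J[u]$, and
\begin{equation}
\label{upper}
m_k[\phi]\le\int_\Omega\frac{u_kf_k(\rho_k)}{f_k(w_{k-1}-w_k)}\,dx\le\int_\Omega u_k\,dx.
\end{equation}
Thus $J[u]\le\Lambda$.

Suppose that all $\sigma_k>0$ and $J[u]>0$. Then $\mu_k\ne0$ and $G\rho_k>0$ in $\Omega$ for
every $k$. By \eqref{gap}, the last inequality in \eqref{upper} is strict for every $k$. A
dilation with some $\lambda>1$ then shows that $\Lambda\ge\lambda J[u]>J[u]$. Since
$\Lambda>0$, Part (3) will follow once we know that the supremum is $\Lambda$.

{\it Step 2: Transplantation.} By dilation and Lemma~\ref{l:Smooth}, it suffices to realize
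the flux of a regular $\phi$ with $m_k[\phi]<M_k$ for all $k$. For $y\in\Omega$ let
$H=G(\cdot,y)$, and define
\[
w_k=\phi_k(H),\qquad \mu_k=-\phi_k''(H)|\nabla H|^2,\qquad
Z_k=\{x\in\Omega:H(x)\in\supp\phi_k''\}.
\]
The set $Z_k$ is compact. The function $w_k$ is constant near $y$ and is a multiple of $H$
near $\partial\Omega$. Hence $w_k=G\mu_k$. We also have
\begin{equation}
\label{coarea}
\int_\Omega\varphi(H)|\nabla H|^2dx=\int_0^\infty\varphi\,dt
\qquad\forall\varphi\in C_c((0,\infty)),
\end{equation}
as one sees by testing $-\Delta H=\delta_y$ with the function $\int_0^H\varphi\,dt$. In
particular, $\int_\Omega\mu_n\,dx=\phi_n'(0)$.

Let $\rho_k\in H^2(\Omega)$ solve the linear equation
$-\Delta\rho_k+\sigma_k\rho_k=\mu_{k-1}-\mu_k$, where $\mu_0=0$, with the boundary values in
\eqref{BVP}. Then \eqref{identity} holds. Suppose for the moment that $\rho_k>0$ on $Z_k$ for
every $k$. Testing with the negative part of $\rho_k$ then gives $\rho_k\ge0$ in $\Omega$. Define
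\begin{equation}
\label{uk}
u_k=\mu_k/f_k(\rho_k)\ \mbox{ on }Z_k,\qquad u_k=0\ \mbox{ elsewhere}.
\end{equation}
These functions are bounded, $(\rho_1,\dots,\rho_n)$ solves \eqref{BVP}, and $J[u]=\phi_n'(0)$.

If $g$ is constant and all $\sigma_k=0$, then $\rho_k=(\phi_{k-1}-\phi_k)(H)$ for every choice
of $y$. This is positive on $Z_k$, and \eqref{coarea} gives
$\int_\Omega u_k\,dx=m_k[\phi]$. Taking $y$ to be the center of the ball proves Part (2).

{\it Step 3: Localization near $y_0$.} In the general case we let $y\to y_0$. Fix $r>0$. If
$|x-y_0|\ge2r$, then $G(x,\cdot)$ is harmonic and bounded by $1/(4\pi r)$ in
$\Omega\cap B_r(y_0)$, and it vanishes on $\partial\Omega$. An exterior sphere barrier gives
$G(x,y)\le C_r|y-y_0|$ for $y\in\Omega\cap B_r(y_0)$, with $C_r$ independent of $x$. Since
$\supp\phi_k''$ is bounded away from $0$, the sets $Z_k$ shrink to $y_0$.

The operator $G$ is nonnegative on $L^2(\Omega)$, and the $w_k$ are bounded independently of
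$y$. So \eqref{identity} shows that $\rho_k$ is bounded in $L^2(\Omega)$. Then $G\rho_k$ is
bounded in $C^{0,1/2}(\overline\Omega)$, and it vanishes at $y_0$. Also, $h$ is continuous and
$h(y_0)=\gm$. Using \eqref{identity} again, we obtain
\[
\sup_{Z_k}\bigl|\rho_k-(\phi_{k-1}-\phi_k)(H)\bigr|\to0\qquad\mbox{as }y\to y_0.
\]
The function $\phi_{k-1}-\phi_k$ has a positive lower bound on $\supp\phi_k''$. Hence
$\rho_k>0$ on $Z_k$ for $y$ near $y_0$. By \eqref{coarea} and \eqref{uk},
$\int_\Omega u_k\,dx\to m_k[\phi]<M_k$. Thus $u\in\cE(M_1,\dots,M_n)$ for $y$ near $y_0$.
This proves the lower bound and Part (1).
\end{proof}

\section{Limiting Profiles and a Calibration}
\label{s:Profiles}

For a long pathway, the index $k$ is replaced by a continuous variable $\tau\in(0,1)$. Here we
construct the functions of $\tau$ that describe the optimum. A dot denotes $d/d\tau$. Let
\[
\beta(\xi)=\frac{\xi}{1-e^{-\xi}}\qquad(\xi\in\R),\qquad\beta(0)=1.
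\]
With $y=\xi/2$ we have $\beta''(\xi)=(y\coth y-1)/(2\sinh^2y)>0$, and $\beta'$ maps $\R$ onto
$(0,1)$. Define $\xi=\xi(\tau)$ by $\beta'(\xi)=\tau$, and put $\beta_\pm=\beta(\pm\xi(\tau))$.
Direct calculation gives
\begin{equation}
\label{beta}
\beta_+-\beta_-=\xi=\log\frac{\beta_+}{\beta_-},\qquad
\beta_+\beta_-=\beta_+-\xi\tau,\qquad \xi(1-\tau)=-\xi(\tau).
\end{equation}
We define
\begin{equation}
\label{SFT}
S(\tau)=\exp\Bigl(-\int_0^\tau\frac{d\tau'}{\beta_-}\Bigr),\qquad
F(\tau)=\exp\Bigl(\int_\tau^1\frac{d\tau'}{\beta_+}\Bigr),\qquad
T=\frac SF,\qquad r_\pm=\kappa F\beta_\pm,
\end{equation}
with $\kappa$ as in \eqref{law}. The integrals converge, because $\beta_-\to\infty$ as
$\tau\to0$ and $\beta_+\to\infty$ as $\tau\to1$. Both $S$ and $F$ are decreasing, and
$S(0^+)=F(1^-)=1$.

\begin{lemma}
\label{l:Profiles}
We have $T=\kappa\beta_+\beta_-$ and
\begin{equation}
\label{ODE}
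\dot S=-r_+,\qquad T\dot F=-r_-,\qquad \dot T=-\kappa\xi.
\end{equation}
The function $T$ is strictly concave and symmetric about $1/2$, and
$T(0^+)=T(1^-)=S(1^-)=0$.
\end{lemma}

\begin{proof}
By the second identity in \eqref{beta}, the derivative of $\beta_+\beta_-$ is $-\xi$. Also,
$\dot T/T=1/\beta_+-1/\beta_-=-\xi/(\beta_+\beta_-)$. Hence $T/(\beta_+\beta_-)$ is constant.
Its value at $\tau=1/2$ is $F(1/2)^{-2}$, and
\[
\log F(1/2)=\int_0^\infty\frac{\beta''}{\beta}\,d\xi
=2\int_0^\infty\Bigl(\frac1{e^\xi-1}-\frac1\xi+\frac12\Bigr)\frac{d\xi}{e^\xi-1}.
\]
We expand the last factor as $\sum_{k\ge1}e^{-k\xi}$ and use Binet's formula
(cf.\ section~12.3 in \cite{WW})
\[
\int_0^\infty\Bigl(\frac1{e^\xi-1}-\frac1\xi+\frac12\Bigr)e^{-k\xi}\,d\xi
=\log k-\frac1{2k}-\frac{\Gamma'(k)}{\Gamma(k)},\qquad
\frac{\Gamma'(k)}{\Gamma(k)}=\sum_{j=1}^{k-1}\frac1j-\gamma.
\]
The integrands are positive. The sum of these integrals over $1\le k\le N$ is
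\[
\log N!-\Bigl(N+\frac12\Bigr)\sum_{j=1}^N\frac1j+N+N\gamma,
\]
which tends to $(\log2\pi-1-\gamma)/2$ by Stirling's formula. Thus $F(1/2)^{-2}=\kappa$, and
$T=\kappa\beta_+\beta_-$. Now \eqref{ODE} follows from \eqref{SFT}. The last assertions follow
because $\xi$ is strictly increasing, $\beta_+\beta_-=y^2/\sinh^2y$, and $S=TF$.
\end{proof}

For $a,b\in[0,1]$ and $\tau\in(0,1)$ we now set
\begin{gather*}
r(a,\tau)=r_-+(r_+-r_-)\min\{a/S,1\},\qquad v=1/r,\\
\Psi(b,\tau)=\int_0^b(b-a)\,v(a,\tau)^2\,da,\qquad
D(b,\tau)=2\int_0^bv(a,\tau)\,da-\Psi_\tau(b,\tau).
\end{gather*}
The function $v$ is positive, locally Lipschitz, and smooth up to the curve $a=S(\tau)$ from
either side. Hence $\Psi$ and $\Psi_b$ are of class $C^1$, and $D$ and $D_b$ are continuous.
The quotients $\Psi_\tau/b$ and $D/b$ extend continuously to $b=0$, with the values $0$ and
$2/r_-$, respectively.

\begin{lemma}
\label{l:Calibration}
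\begin{compactenum}
\item[\rm(1)] For every $\tau\in(0,1)$,
\begin{equation}
\label{moments}
\int_0^Sv\,da=\frac T\kappa,\qquad \Psi_b(S,\tau)=\int_0^Sv^2da=\frac1{\kappa F},\qquad
\Psi(S,\tau)=\frac{\tau T}\kappa.
\end{equation}
\item[\rm(2)] The function $D/b$ is nonnegative on $[0,1]\times(0,1)$. It vanishes exactly
where $b=S(\tau)$.
\item[\rm(3)] We have $\Psi(1,\tau)\to0$ as $\tau\to0$.
\end{compactenum}
\end{lemma}

\begin{proof}
(1) By continuity we may assume $\xi\ne0$. Since $r$ is affine in $a$ on $[0,S]$, the first two
integrals are $S\log(r_+/r_-)/(r_+-r_-)$ and $S/(r_+r_-)$. These have the stated values by
\eqref{beta} and Lemma~\ref{l:Profiles}. On $[0,S]$ we have $S-a=T(r_+-r)/(\kappa\xi)$. Therefore
\[
\Psi(S,\tau)=\frac T{\kappa\xi}\Bigl(\frac{r_+}{\kappa F}-\frac T\kappa\Bigr)
=\frac T{\kappa\xi}(\beta_+-\beta_+\beta_-)=\frac{\tau T}\kappa.
\]

(2) Differentiate the last two identities in \eqref{moments} along $b=S(\tau)$. By \eqref{ODE}
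and $\dot F=-F/\beta_+$, we get
\[
\Psi_{b\tau}(S,\tau)-\frac1{r_+}=\frac1{r_+},\qquad
\Psi_\tau(S,\tau)-\beta_+=\frac T\kappa-\xi\tau.
\]
The second equation and \eqref{beta} give $\Psi_\tau(S,\tau)=2T/\kappa$. Thus, for fixed $\tau$,
\begin{equation}
\label{zeros}
D(0)=0,\qquad D_b(0)>0,\qquad D(S)=D_b(S)=0.
\end{equation}
For $b\ne S$ we have $D_{bb}=2r^{-3}(r_\tau-rr_a)$, evaluated at $a=b$. On $[0,S)$ the factor
$r_\tau-rr_a$ is an affine function $N(b)$. Differentiating $r(S(\tau),\tau)=r_+$ shows that
$N(S)=\dot r_+$. By \eqref{zeros}, $N$ is not identically zero, so it has at most one zero.

If $D$ vanished at a point of $(0,S)$, then \eqref{zeros} and Rolle's theorem would give two
zeros of $N$. Hence $D>0$ on $(0,S)$. Rolle's theorem does give one zero of $N$ in $(0,S)$, so
$N(S)\ne0$. Since $D$ is positive to the left of its double zero at $S$, we conclude that
\[
\dot r_+=N(S)>0.
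\]
For $b>S$ we have $D_{bb}=2\dot r_+/r_+^3>0$. So $D>0$ on $(S,1]$ as well.

(3) Since $r_+$ is increasing, $1-S=\int_0^\tau r_+\,d\tau'\le\tau r_+$. By \eqref{moments},
\[
\Psi(1,\tau)=\frac{\tau T}\kappa+\frac{1-S}{\kappa F}+\frac{(1-S)^2}{2r_+^2}\to0
\qquad\mbox{as }\tau\to0. \qedhere
\]
\end{proof}

\section{The Maximal Flux of a Long Pathway}
\label{s:Law}

From now on the rate laws are given by \eqref{MM}. We write
\[
L=\sum_{k=1}^n\ell_k,\qquad \delta_k=\frac{\ell_k}L,\qquad \delta=\max_k\delta_k,\qquad
\theta_k=\delta_1+\dots+\delta_k,\qquad\theta_0=0.
\]
By a \emph{sequence of long pathways} we mean a sequence of problems along which $\delta\to0$
and $\gm\max_kq_k$ stays bounded. All the data $\Omega$, $g$, $n$, $\sigma_k$, $\ell_k$, $q_k$,
and $M$ may vary along the sequence, and we omit its index. The basic example consists of $n$
identical steps with $\ell_k=1$, for which $L=n$ and $\delta=1/n$.

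\begin{theorem}
\label{t:Law}
For the rate laws \eqref{MM}, every $u\in\cE_M$ satisfies $J[u]\le\gm M/L^2$. Along every
sequence of long pathways,
\[
\frac{L^2}{\gm M}\,\sup_{u\in\cE_M}J[u]\ \to\ \kappa=\frac{e^{2+2\gamma}}{4\pi^2}.
\]
\end{theorem}

For the upper bounds we normalize an arrangement $u$ with $J=J[u]>0$ by setting
\begin{equation}
\label{normal}
P_k(a)=\frac{P_{w_k}(\gm a)}J,\qquad F_k=P_k(0)=\frac{J_k}J,\qquad
e_k=\frac{\gm}{JL^2}\int_\Omega u_k\,dx.
\end{equation}
By \eqref{gap} and Lemma~\ref{l:Obstacle}, the functions $P_1\ge\dots\ge P_n$ are convex and
vanish on $[1,\infty)$, and $F_n=1$.

\begin{lemma}
\label{l:Cost}
For $2\le k\le n$,
\begin{equation}
\label{convex}
e_k\ge\delta_k^2\int_0^1\frac{(P_k')^2}{P_{k-1}-P_k}\,da.
\end{equation}
For $1\le k\le n$ and $a>0$,
\begin{equation}
\label{ends}
\sum_{j\le k}e_j\ge\theta_k^2F_k,\qquad
\sum_{j>k}e_j\ge(1-\theta_k)^2\,\frac{(1-P_k(a))^+}a.
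\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde\phi_0=1$ and $\tilde\phi_k(t)=\min_{a\ge0}\{a+tP_k(a)\}=w_k^\sharp(\gm t/J)/\gm$.
Since $f_k(s)\le s/\ell_k^2$, it follows from \eqref{upper} and \eqref{nu} that
\begin{equation}
\label{ek}
e_k\ge\delta_k^2\int_{\{P_k>0\}}\frac{|P_k'(a)|}{\tilde\phi_{k-1}(t)-\tilde\phi_k(t)}\,da,
\qquad\mbox{where }t=\frac1{|P_k'(a)|}.
\end{equation}
For this value of $t$, convexity gives $\tilde\phi_k(t)=a+tP_k(a)$. If $k\ge2$, then
$\tilde\phi_{k-1}(t)\le a+tP_{k-1}(a)$, and \eqref{convex} follows.

For $0<p<F_k$ define $a_k(p)$ by $P_k(a_k(p))=p$, and let $a_0(p)=1$. We substitute
$p=P_k(a)$ in \eqref{ek} and use $\tilde\phi_{k-1}(t)\le a_{k-1}(p)+tp$. This gives
\[
e_k\ge\delta_k^2\int_0^{F_k}\frac{dp}{a_{k-1}(p)-a_k(p)}.
\]
For $0\le i<m\le n$, the Cauchy--Schwarz inequality at each $p<F_m$ then yields
\[
\sum_{j=i+1}^me_j\ge(\theta_m-\theta_i)^2\int_0^{F_m}\frac{dp}{a_i(p)}.
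\]
The choice $(i,m)=(0,k)$ gives the first inequality in \eqref{ends}. The second is trivial for
$k=n$. For $k<n$ it follows from the choice $(i,m)=(k,n)$, because $a_k(p)\le a$ when
$P_k(a)<p<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Law}]
If $u\in\cE_M$ and $J[u]>0$, then
\begin{equation}
\label{total}
\sum_{k=1}^ne_k\le\frac{\gm M}{J[u]L^2}.
\end{equation}
The sum is at least $1$ by \eqref{ends}, which proves the first assertion. We prove the limit
in four steps.

{\it Step 1: Construction by a moving layer.} Fix $0<\ve<1/8$. Choose $\psi\in\cC$ such that
$-\psi''$ is a smooth probability density with mean $1$, supported in a small interval around
$1$. Then $\psi'(0)=1$, and $\psi=1$ to the right of that interval. Define
\[
\Phi(t,\tau)=\gm S(\tau)\,\psi(z),\qquad z=t/T(\tau).
\]
By \eqref{ODE} and $F\dot T=r_--r_+$, we have for $t>0$ that
\[
-\Phi_\tau=\gm\bigl[r_+(\psi-z\psi')+r_-z\psi'\bigr]\ge\gm\min\{r_+,r_-\}\,\psi>0.
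\]
Let the support of $\psi''$ shrink to $\{1\}$. On this support, $z\to1$ and $\psi\to1$. The
substitution $p=\psi'(z)$ shows that, uniformly for $\tau\in[\ve,1-\ve]$,
\[
\int_0^\infty\frac{\Phi_{tt}}{\Phi_\tau}\,dt
=F\int_0^\infty\frac{-\psi''\,dz}{r_+(\psi-z\psi')+r_-z\psi'}
\ \to\ F\int_0^1\frac{dp}{r_+(1-p)+r_-p}=\frac1\kappa.
\]
Fix $\psi$ so that the left-hand side is at most $1/\kappa+\ve$ for these $\tau$.

Set $\phi_k=\Phi(\cdot,\ve+(1-2\ve)\theta_k)$ for $1\le k\le n$. This is a chain with flux
$\gm F(1-\ve)\ge\gm$. The supports of the $\phi_k''$ lie in a fixed compact subset of
$(0,\infty)$, and $\phi_0=\gm\ge\Phi(\cdot,\ve)$. Hence, on these supports and uniformly in $k$,
\[
\phi_{k-1}-\phi_k\ge(1-o(1))(1-2\ve)\,\delta_k\,
\bigl|\Phi_\tau(\cdot,\ve+(1-2\ve)\theta_k)\bigr|\qquad\mbox{as }\delta\to0.
\]
Since $1/f_k(s)=L^2\delta_k^2(1/s+q_k)$, we obtain
\[
\frac1{L^2}\sum_{k=1}^nm_k[\phi]\le(1+o(1))\,\frac{1/\kappa+\ve}{1-2\ve}
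+\delta F(\ve)\,\gm\max_kq_k.
\]
The last term tends to $0$. We dilate the chain so that its total cost is $M$ and apply
Theorem~\ref{t:Reduction}. As $\ve$ is arbitrary, the lower limit of
$L^2\sup_{\cE_M}J/(\gm M)$ is at least $\kappa$.

{\it Step 2: Preparation for the upper bound.} By \eqref{total}, it remains to show that
$\liminf\sum_ke_k\ge1/\kappa$ for any sequence of arrangements with positive flux. Passing to
a subsequence, we may assume that $\sum_ke_k\le C$.

Fix $0<\ve<1/8$. By Lemmas~\ref{l:Profiles} and \ref{l:Calibration}, there is
$\eta\in(0,\ve]$ with
\begin{equation}
\label{eta}
\Psi(1,\eta)\le\ve^2,\qquad S(1-\eta)\le\kappa\ve^2.
\end{equation}
Assume $\delta<\ve$. Let $i$ be the first index with $\theta_i\ge\ve$, and let $j$ be the last
index with $\theta_j\le1-\ve$. For $i\le k\le j$ define
\[
\lambda=\frac{1-2\eta}{\theta_j-\theta_i},\qquad
\tau_k=\eta+\lambda(\theta_k-\theta_i),\qquad
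V_k=\int_0^1v(a,\tau_k)^2P_k(a)\,da.
\]
Then $1\le\lambda\le(1-4\ve)^{-1}$, $\tau_i=\eta$, $\tau_j=1-\eta$, and
$|\tau_k-\theta_k|\le2\ve$. By \eqref{ends}, $F_k\le C/\ve^2$ for these $k$.

Since $P_k$ is convex and vanishes on $[1,\infty)$, there is a probability measure $\pi_k$ on
$(0,1]$ with $P_k(a)=F_k\int(1-a/b)^+d\pi_k(b)$. Consequently, for $\varphi\in C([0,1])$,
\begin{equation}
\label{pi}
\int_0^1\varphi|P_k'|\,da=F_k\int\Bigl(\frac1b\int_0^b\varphi\,da\Bigr)d\pi_k(b),\qquad
\int_0^1v(a,\tau)^2P_k\,da=F_k\int\frac{\Psi(b,\tau)}b\,d\pi_k(b).
\end{equation}

{\it Step 3: The steps $i<k\le j$.} Put
\[
v_k=v(\cdot,\tau_{k-1}),\qquad d_k=P_{k-1}-P_k,\qquad z_k=\lambda\delta_k|P_k'|-v_kd_k,\qquad
Q_k=\int_0^1\frac{z_k^2}{d_k}\,da.
\]
By \eqref{convex}, $P_k'=0$ a.e.\ on $\{d_k=0\}$. Completing the square in \eqref{convex} gives
\begin{equation}
\label{square}
\lambda^2e_k\ge Q_k+2\lambda\delta_k\int_0^1v_k|P_k'|\,da-\int_0^1v_k^2d_k\,da.
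\end{equation}
By \eqref{pi}, the right-hand side equals
\[
Q_k+V_k-V_{k-1}+F_k\int\frac1b\Bigl[2\lambda\delta_k\int_0^bv_k\,da
-\Psi(b,\tau_k)+\Psi(b,\tau_{k-1})\Bigr]d\pi_k(b).
\]
We have $\tau_k-\tau_{k-1}=\lambda\delta_k$, and $\Psi_\tau/b$ is uniformly continuous on
$[0,1]\times[\eta,1-\eta]$. Therefore, uniformly in $k$ as $\delta\to0$,
\begin{equation}
\label{onestep}
\lambda^2e_k\ge V_k-V_{k-1}+Q_k+\lambda\delta_kF_k\int\frac{D(b,\tau_{k-1})}b\,d\pi_k(b)
-o(1)\,\delta_k.
\end{equation}

{\it Step 4: The two ends of the pathway.} Since $P_i(a)\le F_i(1-a)$ on $[0,1]$, it follows
from \eqref{eta} and \eqref{ends} that
\[
V_i\le\Psi(1,\eta)F_i\le\ve^2F_i\le\sum_{k\le i}e_k.
\]
Let $p=P_j(S(1-\eta))$. By \eqref{moments} and the monotonicity of $P_j$, we have
$V_j\ge p/(\kappa F(1-\eta))$. By \eqref{ends} and \eqref{eta}, we have
$\sum_{k>j}e_k\ge(1-p)^+/\kappa$. As $1\le F(1-\eta)\le F(1-\ve)$, these two bounds give
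\[
V_j+\sum_{k>j}e_k\ge\frac1{\kappa F(1-\ve)}.
\]
We now sum \eqref{onestep} and use $\lambda\ge1$, $F_k\ge1$, and $D\ge0$. The result is
\begin{equation}
\label{master}
\frac1{(1-4\ve)^2}\sum_{k=1}^ne_k\ge\frac1{\kappa F(1-\ve)}
+\sum_{k=i+1}^j\Bigl[Q_k+\delta_k\int\frac{D(b,\tau_{k-1})}b\,d\pi_k(b)\Bigr]-o(1).
\end{equation}
All terms in the last sum are nonnegative. Passing to the limit along the sequence and then
letting $\ve\to0$, we obtain $\liminf\sum_ke_k\ge1/\kappa$.
\end{proof}

\section{Nearly Optimal and Co-Localized Arrangements}
\label{s:Structure}

When the chain in Step~1 of the preceding proof is transplanted to $\Omega$, the $k$th enzyme
occupies a layer around a level surface of a Green's function. The level is approximately
proportional to $T(\theta_k)$. The pathway therefore runs toward the pole and then back. To
compare an arbitrary arrangement with this one, we use the \emph{resistance} of the $k$th
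reaction zone,
\[
R_k=\frac1{J_k^2}\int_\Omega\int_\Omega G(x,y)\,\mu_k(x)\mu_k(y)\,dx\,dy.
\]
It is the mean concentration that a unit source distributed like $\mu_k$ creates on itself.
For a thin transplanted layer around $\{G(\cdot,y)=t\}$, it is close to $t$. For
$\tau\in(0,1)$, let $k(\tau)$ be the index with $\theta_{k(\tau)-1}<\tau\le\theta_{k(\tau)}$.

\begin{theorem}
\label{t:Structure}
Along a sequence of long pathways, let $u\in\cE_M$ satisfy $L^2J[u]/(\gm M)\to\kappa$. Then,
for every $\tau\in(0,1)$,
\[
\frac{J_{k(\tau)}}{J[u]}\to F(\tau),\qquad
\frac{J[u]\,R_{k(\tau)}}{\gm}\to T(\tau),\qquad
\frac1M\sum_{k\le k(\tau)}\int_\Omega u_k\,dx\to\tau,
\]
where $F$ and $T$ are defined in \eqref{SFT}.
\end{theorem}

\begin{proof}
We keep the notation of the preceding proof. By \eqref{total} and \eqref{master},
$\sum_ke_k\to1/\kappa$. Put $E_k=2\int_0^1P_k\,da=\int_0^12a|P_k'|\,da$. By \eqref{energy},
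\begin{equation}
\label{RE}
J[u]\,R_k/\gm=E_k/F_k^2.
\end{equation}
The argument has three steps.

{\it Step 1: Vanishing of the remainders.} For fixed $\ve$, the upper limit of the last sum in
\eqref{master} is at most $\kappa^{-1}[(1-4\ve)^{-2}-1/F(1-\ve)]$. This tends to $0$ with
$\ve$. By a diagonal argument, we can let $\ve\to0$ along the sequence so slowly that
$\delta<\ve$ and this sum tends to $0$. Then $\lambda\to1$, and $\tau_{k-1}-\theta_k\to0$
uniformly for $i<k\le j$.

Fix $I=[\alpha,\alpha']\subset(0,1)$, and let $\sum_I$ denote the sum over
$k(\alpha)<k\le k(\alpha')$. Eventually these indices lie in $(i,j]$. By \eqref{ends}, the
corresponding numbers $F_{k-1}$ are bounded. So the telescoping sum $\sum_I\int_0^1d_k\,da$ is
bounded, and
\begin{equation}
\label{zk}
\sum\nolimits_I\int_0^1|z_k|\,da\le\Bigl(\sum\nolimits_IQ_k\Bigr)^{1/2}
\Bigl(\sum\nolimits_I\int_0^1d_k\,da\Bigr)^{1/2}\to0.
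\end{equation}
The continuous function $D/b$ vanishes only where $b=S(\tau)$. By compactness,
\[
\sum\nolimits_I\delta_k\int|b-S(\theta_k)|\,d\pi_k(b)\to0.
\]
Together with \eqref{pi}, this shows that, for every continuous $\varphi$ on $[0,1]\times(0,1)$,
\begin{equation}
\label{test}
\sum\nolimits_I\delta_k\biggl|\int_0^1\varphi(a,\tau_{k-1})|P_k'|\,da
-\frac{F_k}{S(\theta_k)}\int_0^{S(\theta_k)}\varphi(a,\theta_k)\,da\biggr|\to0.
\end{equation}

{\it Step 2: An equation for the limit.} The functions $\tau\mapsto F_{k(\tau)}$ and
$\tau\mapsto E_{k(\tau)}$ are nonincreasing and locally uniformly bounded on $(0,1)$. By
Helly's theorem, each subsequence has a further subsequence along which they converge
pointwise, say to $F_*$ and $E_*$. Taking $\varphi=2a$ in \eqref{test} gives $E_*=SF_*$ a.e.
Next,
\[
E_{k-1}-E_k=2\int_0^1d_k\,da=2\int_0^1r(a,\tau_{k-1})\bigl(\lambda\delta_k|P_k'|-z_k\bigr)\,da.
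\]
We sum this identity and use \eqref{zk} and \eqref{test} with $\varphi=2r$. This gives
\[
E_*(\alpha)-E_*(\alpha')=\int_I(r_++r_-)F_*\,d\tau=\int_I\frac{r_++r_-}S\,E_*\,d\tau.
\]
By \eqref{ODE}, the function $SF$ solves the same linear equation. Hence $E_*=cSF$ for a
constant $c$. Thus $F_*=cF$ a.e., and then everywhere, because $F_*$ is monotone and $F$ is
continuous. Since $F_*\ge1$ and $F(1^-)=1$, we have $c\ge1$.

{\it Step 3: Identification of the constant.} By \eqref{square},
\[
\lambda^2e_k\ge\lambda\delta_k\int_0^1v_k|P_k'|\,da+\int_0^1v_kz_k\,da.
\]
Using \eqref{zk}, \eqref{test} with $\varphi=v$, and \eqref{moments}, we get
\[
\liminf\sum\nolimits_Ie_k\ge\int_I\frac{F_*}{\kappa F}\,d\tau=\frac{c\,(\alpha'-\alpha)}\kappa.
\]
This holds for every $I$, while $\sum_ke_k\to1/\kappa$. Therefore $c=1$. Applying the same
bound to intervals on each side of $\tau$, we also get $\sum_{k\le k(\tau)}e_k\to\tau/\kappa$.
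These limits do not depend on the subsequence. In view of \eqref{normal} and \eqref{RE}, the
theorem is proved.
\end{proof}

We finish by measuring how much is lost when the enzymes are only brought together, without
being ordered. An arrangement is \emph{co-localized} if $u_1,\dots,u_n$ are all multiples of
one function in $L^2_+(\Omega)$. This function and the multiples are arbitrary.

\begin{theorem}
\label{t:Coloc}
Let $n\ge2$, and let the rate laws be given by \eqref{MM}. Every co-localized $u\in\cE_M$
satisfies
\[
J[u]\le(1-\delta)^{1/\delta-1}\,\frac{\gm M}{L^2}.
\]
The factor $(1-\delta)^{1/\delta-1}$ tends to $1/e$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Write $u_k=M_k\omega$ with $\int_\Omega\omega\,dx=1$. We may assume that all $M_k>0$, since
otherwise $J[u]=0$. Put $\alpha_k=M_k/\ell_k^2$. Let $\bar w_k$ and $\bar J$ be the potentials
and the flux of $u$ for the problem with $q_k=\sigma_k=0$ and $g\equiv\gm$. By \eqref{gap} and
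\eqref{identity},
\[
-\Delta w_k\le\alpha_k\omega(w_{k-1}-w_k),\qquad
-\Delta\bar w_k=\alpha_k\omega(\bar w_{k-1}-\bar w_k).
\]
Testing the difference with $(w_k-\bar w_k)^+$ shows by induction that $w_k\le\bar w_k$. So
$J[u]\le\bar J$ by Lemma~\ref{l:Dom}(2).

The operator $A\varphi=G(\omega\varphi)$ on $L^2(\omega\,dx)$ is bounded by Schur's test,
because $G\omega$ is bounded. It is self-adjoint and nonnegative. We have
$\bar w_k=\alpha_kA(1+\alpha_kA)^{-1}\bar w_{k-1}$ and
$\bar J=\alpha_n\langle1,(1+\alpha_nA)^{-1}\bar w_{n-1}\rangle$, where $1$ is a unit vector.
The spectral theorem gives
\[
\bar J\le\gm\,\sup_{z>0}\ \frac1z\prod_{k=1}^n\Bigl(1+\frac1{\alpha_kz}\Bigr)^{-1}.
\]
Fix $z>0$, and put $y_k=\delta_k\alpha_kz$ and $y=Mz/L^2$. Then $\sum_k\delta_ky_k\le y$. We use
first the concavity of the logarithm, and then Jensen's inequality for the convex decreasing
function $s\mapsto\log(1+\delta/s)$, to obtain
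\[
\sum_{k=1}^n\log\Bigl(1+\frac{\delta_k}{y_k}\Bigr)
\ge\frac1\delta\sum_{k=1}^n\delta_k\log\Bigl(1+\frac\delta{y_k}\Bigr)
\ge\frac1\delta\log\Bigl(1+\frac\delta y\Bigr).
\]
Hence $\bar J\le(\gm M/L^2)\sup_{y>0}y^{-1}(1+\delta/y)^{-1/\delta}$. This supremum is attained
at $y=1-\delta$ and equals $(1-\delta)^{1/\delta-1}$.
\end{proof}

\end{document}
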